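# Instrumental variables with no first stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Wainwright and Newey showed that when covariates may be arbitrarily dependent, an extremely weak instrument can give a bounded confidence interval. We ask what can be learned when the first stage is exactly zero. This happens whenever units are grouped at random and every group hands out the same menu of treatments, by an unknown rule that may depend on the noise. We show that many such instruments determine the coefficient up to reflection in the least-squares estimate, and we give finite-sample confidence sets of optimal size. Whether the reflection can be removed depends on arithmetic. For normal noise and integer doses with coprime differences, the coefficient is identified under every rule if and only if the mean dose is not an integer. In that case, with $N$ groups of size $m$ and noise variance $\sigma^2$, the best worst-case length of a confidence interval is $(2\pi+o(1))\,\sigma\sqrt{(1-1/m)/\log N}$. For a binary treatment allocated competitively, all quantile treatment effects are identified under rank invariance.

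## 1 Introduction

An instrument is usually required to be unrelated to the noise and correlated with the covariate. Much is known about the failure of the second requirement. Valid confidence sets must sometimes be unbounded [6], and with $k$ instruments no consistent test exists unless the concentration parameter grows faster than $\sqrt k$ [13]. The standard IV models behind these results have independent first-stage errors, so a useless instrument has a first-stage $F$ statistic of about one.

Xia, Wainwright and Newey [17] place no distributional assumption on the covariates. They measure the weakness of an instrument by a coefficient $\kappa_n$, the reciprocal of a first-stage $t$ statistic. Their Corollary 3 gives a bounded interval when $\kappa_n$ is small, as one expects. Its part (b) also gives one when $\kappa_n$ is very large, and they illustrate this with first-stage noise that is exactly orthogonal to the instrument. That interval is centered at the IV estimate, however, and is undefined at $\kappa_n=\infty$. This raises our question: *what is identified by instruments whose first stage is exactly zero?*

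The situation arises naturally. Cases may be assigned at random to examiners who each approve a fixed number of them. Students may be assigned at random to sections that are graded on the same curve. Contestants may be paired at random, with one winner in each pair. The group label is then a clean instrument, but the treatment has the same empirical distribution in every group. Selection within a group can be arbitrarily confounded.

Several earlier ideas are relevant. Uncorrelated disturbances can take the place of instruments [8]. The resulting moment equations are often quadratic, and a root is then chosen by a sign restriction [12]. Variance contrasts across random groups identify peer effects [7, 18]. The moment equation in our first theorem belongs to this family. Higher moments can identify a triangular system without instruments, given a factor model for the errors [10], whereas we leave selection unrestricted. High-frequency Fourier arguments and logarithmic rates occur in the estimation of a null distribution under mean shifts [2, 9]. Our lower bound is closest to the work of Liu, Sah and Sawhney [11] on discrepancy. They noted that parity prevents a walk with steps $\pm1$ from preserving a normal law, and they built a walk that preserves it by occasionally standing still. A version with steps on a sphere appears in [4].

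### 1.1 Our contributions

Theorem 1 shows that instruments with no first stage confine the coefficient to shrinking neighborhoods of two points, the truth and its mirror image. Without further structure, neither point can be excluded, and the neighborhoods have the optimal size.

Our main results concern the mirror image. Theorem 2 determines the integer menus for which it can always be rejected. These include every binary treatment given by quota. Theorem 3 finds the minimax length of a confidence interval under normal noise, including the constant. Theorem 4 extends identification to a nonparametric model with heterogeneous effects. We know of no earlier point-identification result for these designs that leaves the selection rule unspecified.

The negative results rest on a Gaussian-preserving walk with a prescribed set of lattice steps (Lemma 1), which works in any dimension.

### 1.2 Notation

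For a vector $v$, we write $\bar v$ for its mean, $\tilde v=v-\bar v\mathbf 1$ for its centered version, and $\|v\|$ for its Euclidean norm. The first standard basis vector is $\mathbf e_1$, and $\mathrm i=\sqrt{-1}$. A confidence set is *honest* over a class of models if its coverage is at least $1-\delta$ in each of them. The positive constants $c,C$ may change between lines.

### 1.3 Paper organization

Section 2 sets up the model, and Section 3 states the results. Section 4 works through the case of pairs, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Background

### 2.1 Instruments with arbitrary covariates

We observe instruments together with vectors $y,X\in\mathbb R^n$ satisfying
$$
y=\beta^*X+\varepsilon. \tag{1}
$$
Conditionally on the instruments, the $\varepsilon_i$ are i.i.d. from an unknown law $\mu$, whose location absorbs the intercept. This form of exogeneity is stronger than the moment condition in [17]. As in that paper, $X$ may depend in any way on the instruments and on the entire vector $\varepsilon$. We assume only that its entries are not all equal.

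Let $\mathbf P$ be the orthogonal projection onto the span of the centered instruments. We assume that $n\ge4$, that $\mathbf P$ has rank $k$ with $1\le k\le n-2$, and that its diagonal entries all equal $k/n$. Indicators of equally sized groups have this property. Define
$$
F(v)=\frac{n-1}{k}\,\frac{\|\mathbf Pv\|^2}{\|\tilde v\|^2},
$$
with $F(v)=1$ if $\tilde v=0$. Then $F(X)$ is a version of the first-stage $F$ statistic. For one balanced $\pm1$ instrument and centered $X$, the coefficient of [17] satisfies $\kappa_n^2=1/F(X)-1/(n-1)$. We say that there is *no first stage* if $\mathbf PX=0$.

### 2.2 Menu designs

A *menu* is a non-constant vector $a\in\mathbb Z^m$ whose differences $a_i-a_j$ have greatest common divisor one. Any non-constant list of rational doses takes this form after a change of units.

In a *menu design*, the $n=Nm$ units form $N$ groups of size $m$, and the instruments are the group indicators. We write $y_g,X_g,\varepsilon_g\in\mathbb R^m$ for the vectors of group $g$. Each $X_g$ is a permutation of $a$, so $k=N-1$ and $\mathbf PX=0$. We call $(X_1,\dots,X_N)$ the *allocation*.

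For statements about identification, we consider the law of a single group and drop the subscript $g$. A *rule* is a conditional law of $X$ given $\varepsilon$. A value $\beta$ is compatible with the law of $(y,X)$ exactly when $y-\beta X$ has i.i.d. coordinates. We call $\beta^*$ *identified* if it is the only compatible value.

## 3 Main results

### 3.1 Inference up to a reflection

Let $\hat\beta_{\rm ls}$ be the least-squares slope, fitted with an intercept. Define the mirror image of $\beta^*$ and the noise-to-covariate ratio by
$$
\beta^\dagger=2\hat\beta_{\rm ls}-\beta^*,\qquad \hat s^2=\|\tilde\varepsilon\|^2/\|\tilde X\|^2 .
$$
We use a two-sided form of the Anderson–Rubin set [1]:
$$
\mathcal A=\{\beta:\ |F(y-\beta X)-1|\le\tau\},\qquad \tau=\sqrt{2/(k\delta)}.
$$
For the lower bound, take independent $\varepsilon,W\sim\mathcal N(0,\mathbf I_n)$ and $\rho\in[-1,1]$, and set
$$
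X=\mathbf M\big(\rho\,\varepsilon+\sqrt{1-\rho^2}\,W\big),\qquad \mathbf M=\mathbf I_n-\tfrac1n\mathbf 1\mathbf 1^T-\mathbf P. \tag{2}
$$

**Theorem 1.**

*(a) With probability at least $1-\delta$, the following holds for all $X$ simultaneously. The set $\mathcal A$ contains $\beta^*$, and if $\mathbf PX=0$ and $\tau\le1/2$, then*
$$
|(\beta-\beta^*)(\beta-\beta^\dagger)|\le4\tau\hat s^2\qquad\text{for all }\beta\in\mathcal A .
$$

*(b) Consider any confidence set that is honest over the models with normal noise and no first stage. Let $\eta\in[0,1/2]$, and let $\beta$ satisfy*
$$
|(\beta-\beta^*)(\beta-\beta^*-2\rho)|\le\eta/\sqrt k .
$$
*Under the ensemble (2), the set contains $\beta$ with probability at least $1-\delta-\eta$.*

The proof is in Appendix A.

**Size of the set.** In the ensemble (2) with $k\le n/2$, we have $\beta^\dagger-\beta^*=2\rho+O_p(n^{-1/2})$ and $\hat s=O_p(1)$. The two parts therefore match, and the optimal Lebesgue measure has order
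$$
\min\{k^{-1/4},\ k^{-1/2}/|\rho|\}.
$$
Thus stronger endogeneity makes the set smaller. If the sign of the least-squares bias is known, we can keep only the part of $\mathcal A$ on the appropriate side of $\hat\beta_{\rm ls}$.

**The role of the lower tail.** For any $X$, we have $F(y-\beta X)\to F(X)$ as $|\beta|\to\infty$. Hence $\mathcal A$ is bounded when $|F(X)-1|>\tau$ and unbounded when $|F(X)-1|<\tau$. In this sense the uninformative value of the $F$ statistic is one, and departures in either direction are useful. The many-instrument tests of [5, 13] reject only in the upper tail. When $\mathbf PX=0$, it is the lower tail that excludes distant values of $\beta$.

### 3.2 Point identification in menu designs

To reject the mirror image we must go beyond second moments. Let $\hat P_\beta$ be the empirical law of the $N$ vectors $y_g-\beta X_g$. Let $d(P,Q)$ be the supremum of $|P(A)-Q(A)|$ over half-spaces $A\subset\mathbb R^m$. With $c_0$ the universal constant from Appendix E, define
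$$
\mathcal S=\Big\{\beta:\ d(\hat P_\beta,\nu^{\otimes m})\le c_0\sqrt{\tfrac{m+\log(1/\delta)}{N}}\ \text{ for some law }\nu\text{ on }\mathbb R\Big\}.
$$
This set is honest over all noise laws and all allocations, since we may take $\nu=\mu$ at $\beta=\beta^*$.

We call $\mu$ *regular* if its characteristic function has no real zero, or if $\int e^{\alpha|t|}\,d\mu(t)<\infty$ for some $\alpha>0$. Normal, Cauchy and bounded laws are all regular. In what follows, the menu and $\delta$ are fixed as $N\to\infty$.

**Theorem 2.**

*(a) If $\bar a\notin\mathbb Z$ and $\mu$ is regular, then $\beta^*$ is identified under every rule. Moreover, $\sup_{\beta\in\mathcal S}|\beta-\beta^*|\to0$ almost surely, uniformly over allocations.*

*(b) If $\bar a\in\mathbb Z$, there is a constant $c_a>0$ with the following property. For normal noise of variance $\sigma^2$ and any $0<|\Delta|\le c_a\sigma$, there is a rule under which $y-(\beta^*+\Delta)X$ has i.i.d. normal coordinates. Under that rule, $\beta^*$ is not identified.*

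Part (a) is proved in Appendix B and part (b) in Appendix C. The supremum over an empty set is taken to be zero.

A binary treatment given to $r$ of the $m$ units has $\bar a=r/m\notin\mathbb Z$, so part (a) always applies. If the treatment is the unit's rank within its group, then $\bar a=(m+1)/2$. With normal noise, the effect of rank is therefore identified under every rule exactly when the group size is even.

Let $\mathcal I$ be the convex hull of $\mathcal A\cap\mathcal S$, where each set is computed with $\delta/2$ in place of $\delta$. This interval is honest over all noise laws and all allocations.

**Corollary 1.** *Under the conditions of Theorem 2(a), suppose that $\mu$ has finite variance. If $|\hat\beta_{\rm ls}-\beta^*|$ exceeds a positive constant with probability tending to one, then $\mathcal I$ has length $O_p(N^{-1/2})$.*

The proof is in Appendix B.2. So the parametric rate is available whenever least squares has a persistent bias, with no knowledge of the direction of selection.

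### 3.3 The minimax length

The hard cases are those in which the mirror image lies close to the truth. Let the noise be normal with variance $\sigma^2$, and set
$$
\ell_N=2\pi\sigma\sqrt{\frac{1-1/m}{\log N}} .
$$
Define $\mathcal S_G$ and $\mathcal I_G$ in the same way as $\mathcal S$ and $\mathcal I$, but with $\nu$ restricted to normal laws. They are honest for normal noise of unknown mean and variance.

**Theorem 3.** *Suppose that $\bar a\notin\mathbb Z$ and the noise is normal. Fix $\eta\in(0,1)$.*

*(a) With probability tending to one, for all allocations simultaneously,*
$$
\operatorname{length}(\mathcal I_G)\le(1+\eta)\,\ell_N,\qquad
\operatorname{length}(\mathcal I)\le(1+\eta)\,\pi\sigma\sqrt{m/\log N}.
$$

*(b) For each $N$ there is a rule, applied independently in each group, with the following property. Every interval that is honest for normal noise has length at least $(1-\eta)\ell_N$ with probability at least $1-2\delta-o(1)$. This remains true if $\sigma$ is known.*

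The two parts are proved in Appendices B.3 and C.

The constant does not depend on the doses. For pairs, the two bounds in part (a) coincide, so the distribution-free interval attains the sharp constant. For larger groups it attains the sharp rate.

### 3.4 Heterogeneous effects

Theorem 2 might appear to depend on every unit having the same treatment effect. For binary treatments this can be relaxed. Suppose that exactly $r$ units in each group are treated, with $0<r<m$. Consider the rank-invariant model of Chernozhukov and Hansen [3],
$$
y_i=Q_{X_i}(U_i),\qquad U_1,\dots,U_m\ \text{i.i.d. uniform on }(0,1). \tag{3}
$$
Here $Q_0$ and $Q_1$ are unknown increasing homeomorphisms from $(0,1)$ onto a fixed open interval. The rank condition of [3] fails, because the group label carries no information about treatment.

List the members of the group in random order, and define
$$
\Lambda(s,t)=\mathbb P(X_1=1\mid U_1=s,\ U_2\le t)-\mathbb P(X_1=1\mid U_1=s,\ U_2>t).
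$$
We call the rule *competitive* if, for some $c\in(0,1)$,
$$
\Lambda(s,t)\ge c\quad\text{whenever } |s-t|\le c\,t(1-t). \tag{4}
$$
In words, a unit is more likely to be treated when a given rival ranks below it.

**Theorem 4.** *Suppose that (3) holds with a competitive rule. If a pair $(Q_0',Q_1')$, combined with any rule at all, generates the same law of $(y,X)$, then $Q_0'=Q_0$ and $Q_1'=Q_1$.*

The proof is in Appendix D.

For example, suppose that the $r$ units with the largest scores $U_i+W_i$ are treated, where the $W_i$ are i.i.d. normal and independent of the $U_i$. As a function of $t$, the probability $\mathbb P(X_1=1\mid U_1=s,U_2=t)$ is a Gaussian smoothing of a non-constant, non-increasing function. Its $t$-derivative is continuous and negative on $[0,1]^2$, so it is at most $-2c$ for some $c>0$. The means of $U_2$ on $\{U_2\le t\}$ and $\{U_2>t\}$ differ by $1/2$, which gives $\Lambda\ge c$ everywhere.

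## 4 An example: contests between pairs

Take $m=2$ and $a=(0,1)$ in model (1), with noise of finite variance. Write $y_w$ and $y_l$ for the outcomes of the winner and the loser, and let $b=\mathbb E[\varepsilon_w-\varepsilon_l]$ be the selection bias. Neither $\varepsilon_w+\varepsilon_l$ nor $\varepsilon_w\varepsilon_l$ depends on who wins. With $\alpha=\mathbb E\varepsilon_1$, it follows that
$$
\operatorname{cov}(y_w,y_l)=\alpha^2-(\alpha+b/2)(\alpha-b/2)=b^2/4 .
$$
Hence, whatever decides the contest,
$$
\beta^*=\mathbb E[y_w-y_l]\pm2\sqrt{\operatorname{cov}(y_w,y_l)} .
$$
These are the population versions of the two points in Theorem 1.

Theorem 2 says that the data also determine the sign, and Theorem 3 says that they may do so very slowly. The formula for $\ell_N$ gives about $1.2\sigma$ at $N=10^6$. Outside knowledge of the direction of selection is therefore valuable: it improves the worst-case rate from $(\log N)^{-1/2}$ to $O(N^{-1/4})$.

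If the two contestants share a shock, so that $\operatorname{cov}(\varepsilon_1,\varepsilon_2)\ge0$, the same calculation still gives $|b|\le2\sqrt{\operatorname{cov}(y_w,y_l)}$.

## 5 Discussion

The large-$\kappa_n$ regime found in [17] supports consistent inference when there are many instruments and the treatment is given by quota. Our point-identification results rely on the full independence of the noise within groups, which excludes peer effects and group-level shocks.

Three questions remain open. For $m\ge3$, we have not found the sharp constant at the normal law among intervals that are honest over all noise laws. Theorem 3 places it between $2\pi\sqrt{1-1/m}$ and $\pi\sqrt m$. Theorem 2 does not cover menus whose differences are incommensurable. Finally, Theorem 4 establishes identification but gives no rate.

## A Proof of Theorem 1

**Proof of part (a).** We first show that
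$$
\mathbb E\,(F(\varepsilon)-1)^2\le2/k, \tag{5}
$$
by a permutation calculation of the kind introduced by Pitman [14]. The matrix
$$
\mathbf A=\mathbf P-\tfrac{k}{n-1}\big(\mathbf I_n-\tfrac1n\mathbf 1\mathbf 1^T\big)
$$
is symmetric, with zero diagonal and zero row sums. Its squared Frobenius norm is $S=k(n-1-k)/(n-1)$.

Condition on the unordered values of $\varepsilon$, which we may assume are not all equal. Put $u=\tilde\varepsilon/\|\tilde\varepsilon\|$ and $q=\sum_iu_i^4\ge1/n$. Then $F(\varepsilon)-1=\frac{n-1}{k}u^T\mathbf Au$. Writing $(n)_j$ for the falling factorial, exchangeability and $\sum_iu_i=0$ give
$$
\mathbb E\,u_1^2u_2^2=\frac{1-q}{(n)_2},\qquad
\mathbb E\,u_1^2u_2u_3=\frac{2q-1}{(n)_3},\qquad
\mathbb E\,u_1u_2u_3u_4=\frac{3(1-2q)}{(n)_4}.
$$
The sums of $A_{ij}A_{i'j'}$ over pairs sharing two, one and no indices are $2S$, $-4S$ and $2S$, respectively. Therefore
$$
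\mathbb E(u^T\mathbf Au)^2=S\Big[\frac{2(1-q)}{(n)_2}+\frac{4(1-2q)}{(n)_3}+\frac{6(1-2q)}{(n)_4}\Big]\le\frac{2S(n-2)}{n(n-1)(n-3)},
$$
where the last expression is the value at $q=1/n$. Since $(n-1-k)(n-2)\le n(n-3)$, we obtain (5). Chebyshev's inequality then gives $|F(\varepsilon)-1|\le\tau$ with probability at least $1-\delta$. On this event, $\beta^*\in\mathcal A$.

Now let $\mathbf PX=0$ and $\tau\le1/2$. If $\tilde\varepsilon=0$, then $\mathcal A=\{\beta^*\}$. Otherwise we use $\mathbf P(y-\beta X)=\mathbf P\varepsilon$ and
$$
\|\tilde y-\beta\tilde X\|^2=\|\tilde\varepsilon\|^2+\|\tilde X\|^2(\beta-\beta^*)(\beta-\beta^\dagger).
$$
Whenever $F(\varepsilon)>0$, these give
$$
\frac{F(\varepsilon)}{F(y-\beta X)}=1+\frac{(\beta-\beta^*)(\beta-\beta^\dagger)}{\hat s^2}.
$$
Because $F(y-\beta X)\ge1/2$ on $\mathcal A$, we conclude that
$$
|(\beta-\beta^*)(\beta-\beta^\dagger)|\le2\hat s^2\big(\tau+|F(\varepsilon)-1|\big)\qquad\text{for all }\beta\in\mathcal A, \tag{6}
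$$
which implies the claim.

**Proof of part (b).** Put $\Delta=\beta-\beta^*$ and $v=1+\Delta(\Delta-2\rho)$, so that $|v-1|\le\eta/\sqrt k\le1/2$. Under (2),
$$
y-\beta X\sim\mathcal N\big(0,\ (\mathbf I_n-\mathbf M)+v\mathbf M\big).
$$
The Kullback–Leibler divergence of $\mathcal N(0,v\mathbf I_n)$ from this law is
$$
\tfrac{k+1}2(v-1-\log v)\le\tfrac{k+1}2(v-1)^2\le\eta^2 .
$$
By Pinsker's inequality, the two laws are within $\eta$ in total variation. Lemma 2 then supplies a normal model with coefficient $\beta$ and no first stage whose data law is within $\eta$ of the given one. Honesty in that model gives the result. ∎

## B Upper bounds for menu designs

All the arguments in this appendix use one identity. For $\Delta\ne0$, define
$$
\varepsilon'_g=\varepsilon_g-\Delta(X_g-\bar a\mathbf 1),\qquad\omega=2\pi/\Delta,\qquad\zeta=e^{2\pi\mathrm i\bar a}.
$$
Up to a common shift of all coordinates, $\varepsilon'_g$ is the residual vector at $\beta^*+\Delta$. The vector $X_g$ has integer entries with sum $m\bar a$. Hence, for every allocation,
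$$
e^{\mathrm i\langle w,\varepsilon'_g\rangle}=\zeta^j\,e^{\mathrm i\langle w,\varepsilon_g\rangle}
\qquad\text{for } w=\theta\mathbf 1+j\omega\mathbf e_1,\quad\theta\in\mathbb R,\ j\in\{0,1\}. \tag{7}
$$
Throughout this appendix $\bar a\notin\mathbb Z$, so $\zeta\neq1$. We write $\phi$ for the characteristic function of $\mu$.

### B.1 Proof of Theorem 2(a)

**Identification.** Suppose that for some $\Delta\neq0$, the coordinates of $\varepsilon'$ are i.i.d. with characteristic function $\psi$. Taking expectations in (7) gives
$$
\psi(\theta)^m=\phi(\theta)^m,\qquad
\psi(\theta+\omega)\psi(\theta)^{m-1}=\zeta\,\phi(\theta+\omega)\phi(\theta)^{m-1}.
$$
By continuity, the first equation forces $\psi=\phi$ on the component of $\{\phi\ne0\}$ that contains the origin. If $\phi$ has no zero, this component is $\mathbb R$. If instead $\mu$ has an exponential moment, then so does $\varepsilon'$, because $\varepsilon'-\varepsilon$ is bounded. Both $\phi$ and $\psi$ are then real analytic, so again $\psi=\phi$ on $\mathbb R$.

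Since $\zeta\ne1$, the second equation now shows that $\phi$ vanishes on a neighborhood of $\omega$. This is impossible in either case.

**Consistency.** Almost surely, the empirical law of the $\varepsilon_g$ converges weakly to $\mu^{\otimes m}$. Fix such a realization. Suppose that along a subsequence there are allocations and points $\beta^*+\Delta_N\in\mathcal S$ with $|\Delta_N|$ bounded away from zero.

The empirical laws of $(\varepsilon_g,X_g)$ are tight. Along a further subsequence they converge to the law of a pair $(\varepsilon,X)$, and $(1,\Delta_N)/\sqrt{1+\Delta_N^2}$ converges to some $(b_1,b_2)$ with $b_2\ne0$. The distance $d$ is invariant under rescaling. By the definition of $\mathcal S$ and the Cramér–Wold theorem, the law of $b_1\varepsilon-b_2X$ is a weak limit of laws of the form $\nu^{\otimes m}$. Its coordinates are therefore i.i.d.

If $b_1\ne0$, this contradicts identification. If $b_1=0$, the coordinates of $X$ are i.i.d. with a constant sum. They are then all equal, which is impossible for a menu. ∎

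### B.2 Proof of Corollary 1

We have $\hat s=O_p(1)$, so by (5) the right side of (6) is $O_p(N^{-1/2})$. Theorem 2(a) and the hypothesis imply that, with probability tending to one, $|\beta-\beta^\dagger|$ exceeds a positive constant for all $\beta\in\mathcal S$. Dividing (6) by this factor proves the claim. ∎

### B.3 Proof of Theorem 3(a)

By (5) and (6), every point of $\mathcal A$ is within $O_p(N^{-1/4})$ of $\beta^*$ or of $\beta^\dagger$. This bound is uniform over allocations, because $\hat s$ does not depend on the allocation. Thus $\mathcal A$ extends only $O_p(N^{-1/4})$ to one side of $\beta^*$. As $\eta$ is arbitrary, it suffices to prove the two stated bounds for $|\beta-\beta^*|$, over $\beta\in\mathcal S_G$ and $\beta\in\mathcal S$ respectively.

We may take the noise to have mean zero, so that $\phi(\theta)=e^{-\sigma^2\theta^2/2}$. With probability tending to one, the following three statements hold:

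- $d(\hat P_{\beta^*},\mu^{\otimes m})\le N^{-1/2}\log N$;
- $\max_i|\varepsilon_i|\le\log N$;
- $\mathcal S\subseteq[\beta^*-1,\beta^*+1]$ for every allocation, by Theorem 2(a).

On this event, take $\beta^*+\Delta\in\mathcal S$ with $|\Delta|\ge\ell_N$, so that $|\omega|\le C\sqrt{\log N}$. This covers both cases below, since $m\ge4(1-1/m)$. Let $\psi$ be the characteristic function of the law $\nu$ in the definition of $\mathcal S$, shifted by $\Delta\bar a$.

For $|\theta|\le|\omega|$, the inner products in (7) are bounded by $C(\log N)^{3/2}$. Average (7) over the groups and apply Lemma 3 to each side. For large $N$, all $|\theta|\le|\omega|$ and $j\in\{0,1\}$, we obtain
$$
\big|\psi(\theta+j\omega)\psi(\theta)^{m-1}-\zeta^j\phi(\theta+j\omega)\phi(\theta)^{m-1}\big|\le N^{-1/2}(\log N)^3 . \tag{8}
$$
The right side is $o(h_N)$, where $h_N=N^{-1/(2(1+\eta)^2)}$.

**Normal $\nu$.** Suppose that $|\Delta|\ge(1+\eta)\ell_N$, and take $j=1$ and $\theta=-\omega/m$. The $m$ frequencies in (8) sum to zero, so the product of the values of $\psi$ is a positive real number. The product of the values of $\phi$ equals
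$$
\exp\{-\sigma^2\omega^2(1-1/m)/2\}\ge h_N .
$$
Dividing (8) by it shows that $\zeta$ is within $o(1)$ of $[0,\infty)$. This is false for large $N$.

**General $\nu$.** Suppose that $|\Delta|\ge(1+\eta)\pi\sigma\sqrt{m/\log N}$. Then $\phi(\theta)^m\ge h_N$ for $|\theta|\le|\omega|/2$. By (8) with $j=0$, the ratio $\chi=\psi/\phi$ satisfies $\chi^m=1+o(1)$ uniformly on this interval. Since $\chi$ is continuous and $\chi(0)=1$, it follows that $\chi=1+o(1)$ there. But (8) with $j=1$ and $\theta=-\omega/2$ gives
$$
\chi(\omega/2)\,\chi(-\omega/2)^{m-1}=\zeta+o(1),
$$
which is a contradiction for large $N$. ∎

## C Lower bounds for menu designs

### C.1 Main argument

The next lemma shows that the phase $\zeta$ is the only obstruction to confusing two nearby coefficients.

Let $E$ be a Euclidean space of dimension $D\ge1$. Let $\mathcal V\subset E$ be a finite set with $\sum_{v\in\mathcal V}v=0$ whose differences generate a full-rank lattice $H$. Fix $v_0\in\mathcal V$, and define
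$$
\gamma=\mathcal N(0,L^2\mathbf I_E),\qquad\Theta(z)=\sum_{x\in z+H}e^{-\|x\|^2/(2L^2)} .
$$
Let $\lambda$ be the length of a shortest nonzero vector of the dual lattice. For $L\ge1$, Poisson summation gives
$$
\Theta(z)=c_HL^D\big(1+O(e^{-2\pi^2\lambda^2L^2})\big)\quad\text{uniformly in }z. \tag{9}
$$

**Lemma 1.** *There is a constant $L_0=L_0(\mathcal V)$ with the following property. For each $L\ge L_0$, there is a random pair $(G,V)$ with $G\sim\gamma$ and $V\in\mathcal V$ such that $G+V$ has density $x\mapsto\Theta(x-v_0)/\Theta(x)$ with respect to $\gamma$.*

We apply the lemma with $E=\mathbf 1^\perp\subset\mathbb R^m$, taking $\mathcal V$ to be the set of permutations of $a-\bar a\mathbf 1$. Its elements sum to zero by symmetry. Swapping two doses shows that $\mathcal V-\mathcal V$ contains every vector $(a_p-a_q)(\mathbf e_i-\mathbf e_j)$. Since the differences of the doses are coprime, $H=\mathbb Z^m\cap E$.

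The dual lattice is $\{\tilde u:u\in\mathbb Z^m\}$. For a non-constant integer vector $u$,
$$
\|\tilde u\|^2=\frac1m\sum_{i<j}(u_i-u_j)^2\ge\frac{m-1}m,
$$
with equality at $u=\mathbf e_1$. Hence $\lambda^2=1-1/m$.

Let the noise be normal, let $0<|\Delta|\le\sigma/L_0$, and put $L=\sigma/|\Delta|$. Within a group, $G=-\tilde\varepsilon/\Delta$ has law $\gamma$ and is independent of $\bar\varepsilon$. Draw $V$ given $G$ as in Lemma 1, independently of $\bar\varepsilon$, and allocate $X=\bar a\mathbf 1+V$. Then
$$
\varepsilon'=\varepsilon-\Delta V=\bar\varepsilon\,\mathbf 1-\Delta(G+V).
$$

**Proof of Theorem 2(b).** If $\bar a\in\mathbb Z$, then $v_0\in H$, so the density in Lemma 1 equals one. Thus $\varepsilon'$ has exactly the law of $\varepsilon$. Take $c_a=1/L_0$. ∎

**Proof of Theorem 3(b).** Take $\Delta=(1-\eta)\ell_N$, which is at most $\sigma/L_0$ for large $N$. By (9), the $\chi^2$ divergence of the law of $\varepsilon'$ from $\mu^{\otimes m}$ is at most
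$$
C\exp\{-4\pi^2(1-1/m)\sigma^2/\Delta^2\}=CN^{-1/(1-\eta)^2}=o(1/N).
$$
Over $N$ independent groups, the divergence is at most $(1+o(1/N))^N-1=o(1)$. By Lemma 2, the data law is within $o(1)$ in total variation of a menu design with coefficient $\beta^*+\Delta$ and normal noise of variance $\sigma^2$. An honest interval therefore contains both $\beta^*$ and $\beta^*+\Delta$ with probability at least $1-2\delta-o(1)$. ∎

### C.2 Proof of Lemma 1

We verify the marriage condition on each coset of $H$. A uniformly random step loses at most a fraction of order $L^{-2}$ of the mass of a set. The boundary of the set makes up for this with a gain of order $L^{-1}$. All constants below depend only on $\mathcal V$, and $L$ is large.

Fix $z$ in a bounded fundamental domain of $H$. Let $p_0$ and $p_1$ be the probability measures on $z+H$ and $z+v_0+H$ with weights proportional to $e^{-\|x\|^2/(2L^2)}$. We claim that
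$$
p_1(S+\mathcal V)\ge p_0(S)\qquad\text{for every }S\subseteq z+H. \tag{10}
$$

**Step 1: the loss from a uniform step.** The function $u\mapsto|\mathcal V|^{-1}\sum_ve^{-\langle u,v\rangle}$ is convex. At the origin it has value one, zero gradient and a positive definite Hessian. It is therefore at least $1+c\min(\|u\|^2,1)$. Together with (9), this gives, for $x\in z+H$,
$$
\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\frac{p_1(x+v)}{p_0(x)}\ \ge\ \Big(1-\frac C{L^2}\Big)\Big(1+c\min\Big\{\frac{\|x\|^2}{L^4},1\Big\}\Big).
$$
For a suitable constant $R$, the right side is at least one whenever $\|x\|\ge RL$.

Fix a basis $h_1,\dots,h_D$ of $H$, and consider the box
$$
B=z+\Big\{\sum_jn_jh_j:\ n_j\in\mathbb Z,\ |n_j|\le KL\Big\}.
$$
Choose the constant $K$ so that $B$ and $B+v_0$ contain all points of norm less than $RL$ in their respective cosets. Summing the previous bound over $x\in S$ gives
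$$
\frac1{|\mathcal V|}\sum_{v\in\mathcal V}p_1(S+v)\ge p_0(S)-\frac C{L^2}\,p_0(S\cap B). \tag{11}
$$

**Step 2: the gain from the boundary.** Suppose first that $|S\cap B|\le|B|/2$. View $B$ as a grid with edges in the directions $\pm h_j$. Join each point of $S\cap B$ to each point of $B\setminus S$ by the path that adjusts the coordinates in order. Each grid edge lies on at most $CL|B|$ of these paths. Hence at least $c|S\cap B|/L$ edges join a point of $S$ to a point outside $S$.

Let $\partial$ be the set of points of $S+\mathcal V$ that lie outside $S+v'$ for some $v'\in\mathcal V$. Each $\pm h_j$ is a fixed finite sum of elements of $\mathcal V-\mathcal V$. Following these summands along one of the edges just found, we reach a point $u\in S$ and steps $v,v'\in\mathcal V$ with $u+v-v'\notin S$. Then $u+v\in\partial$, and this point is within a bounded distance of the edge. Each point of $\partial$ therefore arises from a bounded number of edges.

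By (9), the atoms of $p_0$ and $p_1$ within a bounded distance of $B$ lie between $cL^{-D}$ and $CL^{-D}$. It follows that
$$
p_1(\partial)\ge\frac cL\,p_0(S\cap B).
$$
By the definition of $\partial$, the indicator functions satisfy
$$
1_{S+\mathcal V}\ge\frac1{|\mathcal V|}\Big(1_\partial+\sum_{v\in\mathcal V}1_{S+v}\Big).
$$
Combining the last two displays with (11), we find that
$$
p_1(S+\mathcal V)\ge p_0(S)+\Big(\frac cL-\frac C{L^2}\Big)p_0(S\cap B)\ge p_0(S).
$$

**Step 3: large sets.** Now suppose that $|S\cap B|>|B|/2$, and put $T=(z+v_0+H)\setminus(S+\mathcal V)$. Since $T$ is disjoint from $S+v_0$, it occupies less than half of $B+v_0$. Steps 1 and 2 apply with the two cosets interchanged and $-\mathcal V$ in place of $\mathcal V$. They give $p_0(T-\mathcal V)\ge p_1(T)$. As $T-\mathcal V$ is disjoint from $S$,
$$
p_0(S)\le1-p_1(T)=p_1(S+\mathcal V).
$$
This completes the proof of (10).

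**Step 4: the coupling.** Draw $z$ from the fundamental domain with density proportional to $\Theta(z)$. The resulting mixture of the measures $p_0$ is $\gamma$. The mixture of the measures $p_1$ is the law $\gamma'$ with density $\Theta(x-v_0)/\Theta(x)$ relative to $\gamma$. Integrating (10) gives $\gamma'(S+\mathcal V)\ge\gamma(S)$ for every Borel set $S\subseteq E$. Strassen's theorem now provides a coupling of $\gamma$ and $\gamma'$ whose difference lies in $\mathcal V$. ∎

## D Proof of Theorem 4

If the two models generate the same law, then the variables $U_i'=(Q'_{X_i})^{-1}(y_i)$ are i.i.d. uniform. Define the increasing homeomorphisms
$$
A_x=Q_x^{-1}\circ Q_x'\quad(x=0,1),\qquad g=A_1\circ A_0^{-1}
$$
of $(0,1)$, so that $U_i=A_{X_i}(U_i')$. In this proof, $c$ is the constant in (4).

**Step 1: $g$ is the identity or stays away from it.** Fix $q\in(0,1)$ and put $t=A_0(q)$. Let $J$ be the interval between $t$ and $g(t)$. With $L_i=1\{U_i\le t\}$ and $D_i=X_i1\{U_i\in J\}$, we have almost surely
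$$
1\{U_i'\le q\}=L_i\pm D_i,
$$
where the sign is that of $g(t)-t$. The left sides are independent across $i$, and so are the $L_i$. By exchangeability,
$$
2\,|\operatorname{cov}(D_1,L_2)|=|\operatorname{cov}(D_1,D_2)|\le|J|^2 .
$$
The inequality holds because $\mathbb E[D_1D_2]$ and $\mathbb E[D_1]\,\mathbb E[D_2]$ both lie in $[0,|J|^2]$. On the other hand,
$$
\operatorname{cov}(D_1,L_2)=t(1-t)\int_J\Lambda(s,t)\,ds .
$$
If $0<|J|\le c\,t(1-t)$, then (4) yields $|J|\ge2c\,t(1-t)$, a contradiction.

Thus the continuous function $(g(t)-t)/(t(1-t))$ takes no nonzero value in $[-c,c]$. It is identically zero, everywhere above $c$, or everywhere below $-c$. In the first case,
$$
q=\mathbb P(U_1'\le q)=A_0(q)=A_1(q)\qquad\text{for all }q,
$$
which is the conclusion of the theorem.

**Step 2: reduction to a constant effect.** In the other two cases, $g$ changes $\operatorname{logit}t=\log\frac t{1-t}$ by at least $\log(1+c)$, always in the same direction. For instance, $g(t)\ge t+c\,t(1-t)$ implies that $g$ multiplies the odds by at least $1+c/(1-ct)$. The decreasing case is symmetric.

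The iterates $t_j=g^j(1/2)$, for $j\in\mathbb Z$, therefore cut $(0,1)$ into consecutive intervals. Let $h$ be affine between $t_0$ and $t_1$, with $h(t_0)=0$ and $h(t_1)=1$. Extend it to $(0,1)$ by Abel's equation $h\circ g=h+1$. Then
$$
|h(t)|\le1+\frac{|\operatorname{logit}t|}{\log(1+c)} .
$$
Hence the i.i.d. variables $\varepsilon_i=h(U_i)$ have an exponential moment. Moreover, the variables
$$
\varepsilon_i-X_i=h(A_0(U_i'))
$$
are also i.i.d. Since $\bar a=r/m\notin\mathbb Z$, this contradicts Theorem 2(a). ∎

## E Auxiliary results

We use two classical theorems.

**Uniform convergence over half-spaces** (see [16, Chapters 4 and 5]). There is a universal constant $c_0$ such that the empirical law $\hat P$ of $N$ i.i.d. draws from any law $P$ on $\mathbb R^m$ satisfies
$$
d(\hat P,P)\le c_0\sqrt{(m+\log(1/\delta))/N}
$$
with probability at least $1-\delta$.

**Strassen's theorem** [15]. Let $\gamma,\gamma'$ be probability laws on a Polish space $E$, and let $\mathcal R\subseteq E\times E$ be closed. Suppose that
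$$
\gamma(S)\le\gamma'\{x':(x,x')\in\mathcal R\text{ for some }x\in S\}
$$
for every Borel set $S$. Then some coupling of $\gamma$ and $\gamma'$ is supported on $\mathcal R$.

**Lemma 2.** *Let $X$ take values in a Borel set $\mathcal X\subseteq\mathbb R^n$. Suppose that the law of $y-\beta X$ is within $\eta$ of $\nu^{\otimes n}$ in total variation. Then there is a model (1) with coefficient $\beta$, noise law $\nu$ and covariates in $\mathcal X$ whose data law is within $\eta$ of the law of $(y,X)$.*

*Proof.* Let $\Pi(\cdot\mid e)$ be a version of the conditional law of $X$ given $y-\beta X=e$ that is supported on $\mathcal X$ for every $e$. Draw $e\sim\nu^{\otimes n}$, then draw $X'\sim\Pi(\cdot\mid e)$, and set $y'=\beta X'+e$. The two data laws are images under the same Markov kernel of laws that are within $\eta$ of each other. ∎

**Lemma 3.** *Suppose that $d(P,Q)\le\epsilon$, and that under $P$ the variable $\langle w,x\rangle$ lies in a closed interval of length $R$. Then the characteristic functions of $P$ and $Q$ at $w$ differ by at most $(R+4)\epsilon$.*

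*Proof.* Under $Q$, the variable leaves the interval with probability at most $2\epsilon$. Clipping it to the interval therefore changes the expectation of $e^{\mathrm i\langle w,x\rangle}$ by at most $4\epsilon$. After clipping, the two distribution functions agree outside the interval and differ by at most $\epsilon$ inside it. Integration by parts bounds the remaining difference by $R\epsilon$. ∎
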